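# Optimal datasets of stabilizer and low-magic states for learning a unitary transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown unitary transformation can be learned from its action on a fixed list of input states. Yu, Zhao, Zhao and Wang showed that, under perfect training, two generic mixed states determine any $n$-qubit unitary. As an alternative that is easy to prepare, they proposed $n+1$ tensor products of pure and maximally mixed qubits. In this work, we determine how far this practical dataset can be reduced. First, we prove that $n+1$ is optimal for such product states. For stabilizer code states, the minimum size is exactly $\lceil\log_2(16n/5)\rceil$, and one layer of CNOT gates attains it. More generally, suppose that each state comes from a fixed Clifford circuit with discarded ancillas and at most $\kappa$ $Z$ rotations, with no free biased randomness. We find the exact minimum for every $n$ and $\kappa$. For $\kappa\ge2$ it is $\max\{2,\lceil\log_2(1+2n/\kappa)\rceil\}$. We give two applications. For ancilla-free preparation circuits of constant depth on a graph of bounded degree, the minimum size is within a constant factor of the burning number of the graph. For stabilizer states and training error $\varepsilon\le(32n)^{-2}$, the size needed to guarantee risk below $1/2$ is $\Theta(\log n+n/\log(1/\varepsilon))$.

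## I. Introduction

A learning algorithm infers an unknown map from examples of its inputs and outputs. In quantum machine learning, the examples are quantum states, and they have to be prepared again each time they are used. A quantum dataset therefore has two costs: the number of different states in it, and the resources needed to prepare each one.

A basic task of this kind is *unitary learning*, in which a model $V$ is trained to agree with an unknown $n$-qubit unitary $U$ on a list of input states. The list is sufficient if agreement on it forces agreement on every state. This leads to the question studied here: *how small can a sufficient dataset be if its states must be cheap to prepare?*

With pure inputs, $2^n$ states are needed [1, 2], unless they are entangled with a reference system that the learner keeps [3]. Yu, Zhao, Zhao and Wang [1] showed that two generic mixed states suffice, in agreement with earlier work of Reich, Gualdi and Koch on gate characterization [4]. Since generic mixed states are hard to prepare, Ref. [1] recommends a second dataset. It has $n+1$ states, each a tensor product of pure and maximally mixed qubits, and all of them are stabilizer states.

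Related work bounds the gate fidelity from finite sets of pure probes [5, 6], transfers risk bounds between input distributions [7, 8], and shows that the smallest set of Pauli strings generating $\mathfrak{su}(2^n)$ has $2n+1$ elements [9]. These results do not determine what lies between the two datasets of Ref. [1]. To our knowledge, $n+1$ was the smallest known size of a sufficient stabilizer dataset, and no lower bound growing with $n$ was known.

In this work, we close this gap exactly. We show that $n+1$ cannot be improved within its own class of product states. One layer of CNOT gates, however, reduces the size to $\lceil\log_2(16n/5)\rceil$, and no Clifford circuit of any depth does better. For 1000 qubits, the optimum has 12 states in place of 1001. We then find the exact minimum when each state may use $\kappa$ non-Clifford rotations. In particular, for $n\ge3$, two states suffice if and only if $\kappa\ge 2n/3$.

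We apply the same methods to two practical restrictions. With ancilla-free nearest-neighbor circuits of constant depth, the minimum is $\Theta(n^{1/2})$ on a line and $\Theta(n^{1/3})$ on a square grid. With training error $n^{-c}$ for a fixed $c>2$, the minimum for stabilizer states is $\Theta(n/\log n)$.

The next two sections state the results and explain the ideas. Complete proofs are in the Appendix.

## II. Main results on dataset size

### A. The minimum training dataset problem with a preparation budget

We use the setting of Ref. [1]. Let $N=2^n$, and let $\tau=I/2$ be the maximally mixed qubit. A dataset of size $t$ is $\mathcal D=\{(\rho_j,U\rho_jU^\dagger)\}_{j=1}^t$, and we identify it with its inputs. A unitary model $V$ is *perfectly trained* if $V\rho_jV^\dagger=U\rho_jU^\dagger$ for all $j$. Its *quantum risk* is the average infidelity on Haar random inputs,

$$
R_U(V)=\frac{N}{N+1}\left(1-\frac{|\operatorname{Tr}U^\dagger V|^2}{N^2}\right). \tag{1}
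$$

The dataset is *sufficient* if every perfectly trained model has zero risk.

Perfect training means that $W=U^\dagger V$ commutes with every $\rho_j$. The operators commuting with all the $\rho_j$ form a $*$-algebra, which is spanned by its unitaries. Hence $\mathcal D$ is sufficient if and only if only scalars commute with all its states. By the double commutant theorem, this holds if and only if the states, together with $I$, generate the algebra of all $N\times N$ matrices.

We say that a state has *cost at most $\kappa$* if it can be prepared as follows:

1. Start from $|0\rangle$ on the $n$ qubits and on any number of ancillas.
2. Apply a fixed circuit with any number of Clifford gates and at most $\kappa$ rotations $e^{i\theta Z}$, with arbitrary angles.
3. Discard the ancillas.

The learner thus keeps no reference system. The states of cost zero are the normalized projectors onto stabilizer codes, which we call *stabilizer states*. Let $t_{\min}(n,\kappa)$ be the minimum size of a sufficient dataset whose states each have cost at most $\kappa$.

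### B. Minimum size of datasets with elementary product states

Call a state *elementary* if it is a tensor product of single-qubit states, each equal to $\tau$ or to an arbitrary pure state. The practical dataset of Ref. [1] consists of the $n+1$ elementary states

$$
|+\rangle\langle+|^{\otimes n},\qquad \tau^{\otimes(j-1)}\otimes|0\rangle\langle0|\otimes\tau^{\otimes(n-j)}\quad(1\le j\le n). \tag{2}
$$

**Proposition 1.** *Every sufficient dataset of elementary states on $n$ qubits has size at least $n+1$.*

With at most $n$ states, Hall's theorem gives a set of qubits in which each state that is not maximally mixed there can be assigned its own pure qubit. A product vector on this set is then orthogonal to all those states. This is the matching argument behind Tarsi's lemma on unsatisfiable formulas [10], and a similar argument is used in quantum satisfiability [11].

### C. Minimum size of datasets with stabilizer states

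Bell pairs change the answer exponentially. Let $\Phi$ be the projector onto $(|00\rangle+|11\rangle)/\sqrt2$. Suppose that the states chosen so far force $W$ to act trivially on $m$ qubits. Add one state in which these qubits are Bell-paired with $m$ new ones. The old qubits then serve as the reference system of a Choi state, so $W$ must act trivially on the new qubits too. Algebraically, this step is Jones's basic construction [12].

Starting from $|0\rangle$ and $|+\rangle$, repeated doubling handles $2^{t-2}$ qubits with $t$ states. This is not quite optimal. With $|{+i}\rangle=(|0\rangle+i|1\rangle)/\sqrt2$, the following four states are sufficient for *five* qubits, where $\tau$ is understood on all qubits not shown:

$$
\begin{aligned}
\rho_1&=(I+Z_1Z_3)/4, &
\rho_2&=|+\rangle\langle+|_1\otimes|0\rangle\langle0|_2,\\
\rho_3&=|{+i}\rangle\langle{+i}|_1\otimes|+\rangle\langle+|_2,\qquad &
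\rho_4&=\Phi_{14}\otimes\Phi_{25}\otimes|+\rangle\langle+|_3 .
\end{aligned}\tag{3}
$$

Doubling from this example is optimal.

**Proposition 2 (Optimal stabilizer dataset).** *For every $n\ge1$,*

$$
t_{\min}(n,0)=\left\lceil\log_2\frac{16n}{5}\right\rceil .
$$

*The minimum is attained by states that are each obtained from an elementary stabilizer state by one layer of disjoint CNOT gates.*

The lower bound compares two properties of a stabilizer state. If it has few stabilizer generators, it lies in a small algebra. If it has many, its range is small, and the other states must generate a large algebra to spread that range over the whole space. This gives a family of inequalities resembling Kraft's inequality for prefix codes. The constant $5$ comes from the code lengths $1,2,2$, which are the numbers of generators of $\rho_1,\rho_2,\rho_3$ in Eq. (3).

### D. Minimum size of datasets with few non-Clifford gates

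Our main result extends Proposition 2 to every budget.

**Proposition 3 (Exact trade-off).** *Let $c_0=5/8$, $c_1=5/4$, and $c_\kappa=\kappa$ for $\kappa\ge2$. For all integers $n\ge1$ and $\kappa\ge0$,*

$$
t_{\min}(n,\kappa)=\max\left\{2,\ \left\lceil\log_2\frac{2n+\kappa}{c_\kappa}\right\rceil\right\}. \tag{4}
$$

*If every rotation must be a $T$ gate, the minimum is unchanged for $\kappa\le1$ and increases by at most one for $\kappa\ge2$.*

In the construction, each new state takes a generated algebra of dimension $2^\ell$ to one of dimension $2^{2\ell+\kappa}$. The gain over doubling comes from a three-qubit state with two $T$ gates, through which one old qubit controls two new ones. The lower bound uses the stabilizer nullity [13] of a purification to relate the rank of a state to its Pauli expansion. Table I gives the first values.

| Training states | $t=2$ | $t=3$ | $t=4$ | $t=5$ | $t=6$ |
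|---|---|---|---|---|---|
| Elementary | 1 | 2 | 3 | 4 | 5 |
| $\kappa=0$ | 1 | 2 | 5 | 10 | 20 |
| $\kappa=1$ | 2 | 4 | 9 | 19 | 39 |
| $\kappa=2$ | 3 | 7 | 15 | 31 | 63 |
| $\kappa=3$ | 4 | 10 | 22 | 46 | 94 |

*Table I. The largest number of qubits for which $t$ states can be sufficient.*

An insufficient dataset could still force the risk to be very small. The next result shows that accepting a nonzero risk saves at most three states.

**Proposition 4.** *If a dataset has at most $t_{\min}(n,\kappa)-4$ states, each of cost at most $\kappa$, then for every $U$ some perfectly trained model has $R_U(V)\ge1/2$.*

**Remark 1.** In our model a fair coin is free, while a biased coin $\operatorname{diag}(p,1-p)$ costs one rotation. Some such accounting is necessary. If arbitrary mixtures of preparation circuits counted as single free states, then a nondegenerate diagonal state and $|+\rangle^{\otimes n}$ would suffice, as in Ref. [4].

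**Remark 2.** As in Ref. [1], size means the number of distinct input states. We make no claim about the number of copies consumed or the time needed to train the model.

## III. Applications

### A. Applications to devices with limited connectivity

The dataset of Proposition 2 pairs up distant qubits. Suppose instead that the qubits are the vertices of a connected graph $G$. A *depth-$d$ state on $G$* is $C\omega C^\dagger$, where $\omega$ is elementary and $C$ consists of $d$ layers of arbitrary two-qubit gates on disjoint edges. The circuit $C$ uses no ancillas and need not be Clifford.

The *burning number* $b(G)$ is the least $b$ such that balls of radii $0,1,\dots,b-1$ can cover $G$. It was introduced to model the spread of contagion in networks [14].

**Proposition 5.** *Let $G$ have maximum degree $\Delta\ge1$, and let $d\ge1$. The minimum size $t(G,d)$ of a sufficient dataset of depth-$d$ states on $G$ satisfies*

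$$
\frac{b(G)}{5d}\le t(G,d)\le(\Delta+1)\,b(G).
$$

*The upper bound uses only stabilizer states of depth one. For fixed $D$ and $d$, the minimum on a $D$-dimensional cubic grid with $n$ sites is $\Theta(n^{1/(D+1)})$.*

A new state can either start a new region on which $W$ is forced to be trivial, or extend all existing regions at once. The optimum balances these two uses. The spreading resembles graph infection in quantum control [15]. The lower bound replaces Hall's theorem by Haxell's theorem on independent transversals [16].

### B. Applications to imperfect training

Say that $V$ has *training error at most $\varepsilon$* if $\|U\rho_jU^\dagger-V\rho_jV^\dagger\|_1\le\varepsilon$ for all $j$. Call a dataset *$\varepsilon$-sufficient* if every such unitary $V$ has $R_U(V)<1/2$.

**Proposition 6.** *For $n\ge2$ and $0<\varepsilon\le(32n)^{-2}$, the minimum size of an $\varepsilon$-sufficient dataset of stabilizer states is*

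$$
\Theta\!\left(\log n+\frac{n}{\log(1/\varepsilon)}\right),
$$

*with absolute implied constants.*

The construction stops doubling at about $\log(1/\varepsilon)$ qubits and then reuses that block as a reference for all the others. A stabilizer dataset of logarithmic size therefore needs nearly exponential training precision. Inverse-polynomial precision already allows $o(n)$ states.

## IV. Concluding remarks

The two mixed-state datasets of Ref. [1] are connected by an exact trade-off. The size $n+1$ is optimal for elementary states. One layer of CNOT gates lowers it to $\lceil\log_2(16n/5)\rceil$, and further Clifford gates give no benefit. Beyond that point, each doubling of the non-Clifford budget saves about one state, until two states remain at $\kappa=\lceil2n/3\rceil$ for $n\ge3$.

We have not determined whether the extra state allowed for $T$ gates in Proposition 3 is ever needed. It would also be interesting to extend Proposition 6 to positive $\kappa$ and larger training errors, and Proposition 5 to circuits with ancillas.

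## Appendix: Proofs of the main results

All generated algebras include the identity. For an algebra $\mathcal A$ and a subspace $\mathcal R$, we write $\mathcal A\mathcal R$ for the span of the vectors $A|r\rangle$ with $A\in\mathcal A$ and $|r\rangle\in\mathcal R$.

Hermitian Pauli strings $P_v$ are labeled by $v\in\mathbb F_2^{2n}$ in the usual way. For a subspace $L$, the span $\mathcal P(L)$ of $\{P_v:v\in L\}$ is a $*$-algebra of dimension $2^{\dim L}$. The strings commuting with it are labeled by a subspace $L^\perp$ of dimension $2n-\dim L$.

### 1. Elementary states

**Proof of Proposition 1.** Suppose that $t\le n$. Let $F_j$ be the set of qubits on which $\rho_j$ is pure. For a set $B$ of qubits, put $\Gamma(B)=\{j:F_j\cap B\ne\emptyset\}$. The set of all qubits satisfies $|\Gamma(B)|\le|B|$. Choose a minimal nonempty $B$ with this property.

We claim that there is an injection $\mu:\Gamma(B)\to B$ with $\mu(j)\in F_j$. Otherwise, Hall's theorem gives $J\subseteq\Gamma(B)$ such that $B'=B\cap\bigcup_{j\in J}F_j$ satisfies $0<|B'|<|J|\le|B|$. Then $B\setminus B'$ is a nonempty proper subset of $B$, and

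$$
|\Gamma(B\setminus B')|\le|\Gamma(B)|-|J|<|B\setminus B'|.
$$

This contradicts minimality.

Choose a product unit vector $|\phi\rangle$ on $B$ whose factor at $\mu(j)$ is orthogonal to the pure factor of $\rho_j$ there, for each $j\in\Gamma(B)$. Let $Q=|\phi\rangle\langle\phi|\otimes I$. For $j\in\Gamma(B)$ we have $Q\rho_j=\rho_jQ=0$. The other states are maximally mixed on $B$, so they also commute with $Q$. Since $Q$ is not a scalar, the dataset is insufficient. ∎

### 2. Constructions

Let $\mathcal G_2$ be the algebra of all operators on one qubit, and let $\mathcal G_1$ be its diagonal subalgebra. Put $\mathcal G_{2m}=\mathcal G_2^{\otimes m}$ and $\mathcal G_{2m+1}=\mathcal G_{2m}\otimes\mathcal G_1$. An $n$-qubit dataset is sufficient exactly when it generates $\mathcal G_{2n}$. Whenever we add qubits, we pad the earlier states with $\tau$, at no cost.

The gate $R=e^{-i\pi Y/8}$ is a Clifford conjugate of $T$, up to a phase. Hence one $T$ gate prepares either of the states

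$$
|h\rangle=R|0\rangle=\cos\tfrac\pi8|0\rangle+\sin\tfrac\pi8|1\rangle,
\qquad
\gamma=\tfrac12\bigl(I+Z/\sqrt2\bigr).
$$

For $\gamma$, apply a CNOT from $|h\rangle$ to an ancilla and discard the ancilla. With an arbitrary angle, the same circuit prepares any diagonal qubit state.

Let $\mathcal A$ be a $*$-algebra and $\Pi$ a projector. Call the pair $(\mathcal A,\Pi)$ *complete* if

- (i) $\mathcal A\operatorname{ran}\Pi$ is the whole space, and
- (ii) the compressions $\Pi A\Pi$, for $A\in\mathcal A$, generate all operators on $\operatorname{ran}\Pi$.

**Lemma S1.** *Tensor products of complete pairs are complete. If $(\mathcal A,\Pi)$ is complete on $m$ qubits, then $\mathcal A$ and $\Pi$ generate $\mathcal G_{2m}$, while $\mathcal A\otimes I$ and $\Pi\otimes\gamma$ generate $\mathcal G_{2m+1}$.*

*Proof.* Both conditions pass to tensor products, because each algebra contains the identity.

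Suppose that $W$ commutes with $\mathcal A$ and $\Pi$. By (ii), it acts as a scalar $\lambda$ on $\operatorname{ran}\Pi$. For $|r\rangle$ in this range and $A\in\mathcal A$, we get $WA|r\rangle=AW|r\rangle=\lambda A|r\rangle$. Thus $W=\lambda I$ by (i), and the generated algebra is $\mathcal G_{2m}$.

Finally, $\Pi\otimes|0\rangle\langle0|$ and $\Pi\otimes|1\rangle\langle1|$ are spectral projectors of $\Pi\otimes\gamma$. Their sum and $\mathcal A\otimes I$ generate $\mathcal G_{2m}\otimes I$. Multiplying the two projectors on both sides by this algebra gives $\mathcal G_{2m}\otimes\mathcal G_1$. ∎

**Lemma S2.** *The following pairs are complete. The state $\Pi/\operatorname{Tr}\Pi$ has cost zero in cases (a)–(c), and is prepared with two $T$ gates in cases (d) and (e).*

- *(a) $(\mathcal G_2,\ I)$, on one qubit.*
- *(b) $(\mathcal G_1,\ |+\rangle\langle+|)$, on one qubit.*
- *(c) $(\mathcal G_2\otimes I,\ \Phi)$, on two qubits.*
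- *(d) $(\mathcal G_2\otimes I\otimes I,\ C(|hh\rangle\langle hh|\otimes I)C^\dagger)$, on three qubits. Here $C$ is a Clifford unitary with $CZ_1X_3C^\dagger=X_1$ and $CZ_2Z_3C^\dagger=Z_1$.*
- *(e) $(I\otimes\mathcal B,\ |\psi\rangle\langle\psi|\otimes I)$, on three qubits. Here $\mathcal B$ is the algebra of operators on qubits 2 and 3 that are diagonal in the Bell basis, and $|\psi\rangle=(I\otimes R)(\cos\frac\pi8|00\rangle+\sin\frac\pi8|11\rangle)$ is on qubits 1 and 2.*

*Proof.* Case (a) is immediate. In (b) and (c), the projector has rank one, and the Pauli strings in the algebra map its range to an orthonormal basis.

In (d), $C$ exists because $Z_1X_3$ and $Z_2Z_3$ anticommute. After undoing $C$, the algebra is generated by these two strings, and the range is $|hh\rangle\otimes\mathbb C^2$. Their products map the range to the spaces $Z^x|h\rangle\otimes Z^y|h\rangle\otimes\mathbb C^2$ with $x,y\in\{0,1\}$. Since $|h\rangle$ and $Z|h\rangle$ are independent, (i) holds. The two strings compress to $X/\sqrt2$ and $Z/\sqrt2$, which gives (ii).

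In (e), the Bell projectors are $\Phi^g=g_3\Phi_{23}g_3$ with $g\in\{I,X,Y,Z\}$. Let $M$ be the coefficient matrix of $|\psi\rangle$, which is invertible. Then

$$
\Phi^g\bigl(|\psi\rangle_{12}|v\rangle_3\bigr)=2^{-1/2}\,(Mg|v\rangle)_1\otimes|\Phi^g\rangle_{23},
$$

which gives (i). The reduced state of $|\psi\rangle$ on qubit 2 is $\sigma=I/2+(X+Z)/4$, and $\sigma=\sigma^{\mathsf T}$. So $\Phi^g$ compresses to $g\sigma g/2$. The span of these four operators contains $X$ and $Z$, which gives (ii). ∎

**Lemma S3 (Growth).** *Suppose that a dataset generates $\mathcal G_\ell$, where $\ell\ge\kappa$. Let $\ell'$ be either $2\ell+\kappa$ or an even integer with $\ell\le\ell'\le2\ell+\kappa$. Then adding one state with at most $\kappa$ $T$ gates gives a dataset that generates $\mathcal G_{\ell'}$.*

*Proof.* Write $\ell=2m+x$ with $x\in\{0,1\}$. If $x=1$, use pair (b) on the last qubit. On each of the other $m$ qubits, use (a), (c) or (d), which add zero, one or two new qubits respectively. Use (d) at most $\lfloor\kappa/2\rfloor$ times, noting that $\lfloor\kappa/2\rfloor\le m$.

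The total number of qubits can then be any integer from $\lceil\ell/2\rceil$ to $\ell+\lfloor\kappa/2\rfloor$. By Lemma S1, the tensor product of these states gives every stated even value of $\ell'$. If $\kappa$ is odd, one $T$ gate remains. Appending $\gamma$ to the largest construction gives $\ell'=2\ell+\kappa$. ∎

**Lemma S4 (Starting datasets).**

- *(a) Two stabilizer states generate $\mathcal G_2$, and three generate $\mathcal G_5$.*
- *(b) Two states with one $T$ gate each generate $\mathcal G_4$.*
- *(c) For $\kappa\ge2$, two states of cost at most $\kappa$ generate $\mathcal G_\ell$, for $\ell=3\kappa$ and for each even $\ell$ with $2\le\ell\le3\kappa$.*
- *(d) For $m\ge1$, two states with $m$ $T$ gates each generate $\mathcal G_{2m}$.*

*Proof.* (a) The states $|0\rangle$ and $|+\rangle$ generate $\mathcal G_2$. For $\mathcal G_5$, take $\rho_1,\rho_2,\rho_3$ from Eq. (3) on qubits 1, 2 and 3. They lie in $\mathcal G_5$. Put $|u\rangle=|+\rangle|0\rangle$ and $|v\rangle=|{+i}\rangle|+\rangle$. The generated algebra contains $Z_1Z_3$, $Q_u=|u\rangle\langle u|\otimes I$ and $Q_v=|v\rangle\langle v|\otimes I$. It therefore contains

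$$
Q_uZ_1Z_3Q_vQ_u=\langle u|Z_1|v\rangle\langle v|u\rangle\ |u\rangle\langle u|\otimes Z .
$$

The coefficient is nonzero, so the algebra contains $|u\rangle\langle u|\otimes|x\rangle\langle x|$ for $x=0,1$. Multiply on the left by $I$, $Z_1Z_3$, $Q_v$ and $Z_1Z_3Q_v$. This gives nonzero multiples of $|w\rangle\langle u|\otimes|x\rangle\langle x|$, where $|w\rangle$ ranges over $|\pm\rangle|0\rangle$ and $|{\pm i}\rangle|+\rangle$. These four vectors form a basis of $\mathbb C^4$. Taking adjoints and products gives all of $\mathcal G_5$.

(b) Take $|0\rangle\langle0|\otimes\gamma$ and its image under Hadamard gates on both qubits. An operator commuting with both states has $|00\rangle$, $|01\rangle$, $|{+}{+}\rangle$ and $|{+}{-}\rangle$ as eigenvectors, and commutes with the projectors onto them. Each of the first two vectors overlaps each of the last two, so the four eigenvalues agree. The vectors span $\mathbb C^4$, so the operator is a scalar.

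(c) First let $\ell=2m\le3\kappa$. Write $m=3q+r$ with $0\le r\le2$, so that $2q+r=\lceil2m/3\rceil\le\kappa$. Let $(\mathcal A,\Pi)$ be the tensor product of $q$ copies of pair (e) and $r$ copies of pair (b).

Up to a Clifford unitary, $\mathcal A$ is the diagonal algebra of $2q+r$ qubits, tensored with the identity on the others. In this frame, prepare the $i$th of these qubits in $\operatorname{diag}(1,p_i)/(1+p_i)$, where $p_i$ is the $i$th prime, and prepare the others in $\tau$. The $2^{2q+r}$ products of diagonal entries are distinct. This state therefore generates $\mathcal A$, and it has cost at most $2q+r$.

The second state is $\Pi/\operatorname{Tr}\Pi$, of cost at most $2q$. By Lemma S1, the two states generate $\mathcal G_{2m}$. If $\kappa=2q+1$ is odd, take $r=1$ and append $\gamma$ to the second state. This gives $\ell=2(3q+1)+1=3\kappa$.

(d) Let $g_1=Z_1$ and $g_j=Z_{j-1}Z_j$ for $2\le j\le m$. The states

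$$
2^{-m}\prod_j\bigl(I+X_j/\sqrt2\bigr)\qquad\text{and}\qquad 2^{-m}\prod_j\bigl(I+g_j/\sqrt2\bigr)
$$

are Clifford images of $\gamma^{\otimes m}$. Taking logarithms shows that their algebra contains $H_1=\sum_jX_j$ and $H_2=\sum_jg_j$. It contains $\bar X=\prod_jX_j$, which is proportional to $e^{i\pi H_1/2}$. Hence it contains $H_2-\bar XH_2\bar X=2Z_1$.

Suppose that it contains $Z_1,\dots,Z_j$. Then it contains $H_1-Z_jH_1Z_j=2X_j$. For $j<m$ it also contains $H_2-X_jH_2X_j=2g_j+2g_{j+1}$, and hence $Z_{j+1}$. By induction, it contains every $X_j$ and $Z_j$. ∎

### 3. The exact trade-off

**Lemma S5.** *If an $n$-qubit state $\rho$ has cost at most $\kappa$, there are an integer $a\ge0$ and a subspace $L\subseteq\mathbb F_2^{2n}$ such that*

$$
\rho\in\mathcal P(L),\qquad \dim L\le a+\kappa,\qquad \operatorname{rank}\rho\le2^{n-a}.
$$

*Proof.* Let $|\Psi\rangle$ be the output of the circuit before its $e$ ancillas are discarded. It is an eigenvector of all Pauli strings labeled by some subspace $S$ with $\dim S\ge n+e-\kappa$. Indeed, the initial state has such a subspace of dimension $n+e$, and Clifford gates preserve the dimension. At a $Z$ rotation we keep the strings commuting with that $Z$, which lowers the dimension by at most one.

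Let $S'$ be the projection of $S$ onto the coordinates of the $n$ output qubits. Let $s$ be the dimension of the kernel of this projection. The kernel provides $s$ independent commuting strings on the ancillas alone. The reduced state of the ancillas is supported on one of their joint eigenspaces, which has dimension $2^{e-s}$. By the Schmidt decomposition, $\operatorname{rank}\rho\le2^{e-s}$.

Put $L=(S')^\perp$. If $v\notin L$, then $P_v\otimes I$ anticommutes with a string from $S$, so $\operatorname{Tr}\rho P_v=0$. Thus $\rho\in\mathcal P(L)$, and

$$
\dim L=2n-\dim S+s\le n-e+s+\kappa .
$$

Take $a=\max\{0,n-e+s\}$. ∎

Define $f(m)=m(m+1)/2-1$ for $m\ge1$.

**Lemma S6.** *If integers $z_1\le\dots\le z_q$ satisfy $\sum_i2^{-z_i}\ge1$, then $z_1+\dots+z_m\le f(m)$ for some $1\le m\le q$. Moreover, for all $m\ge1$ and all real $B\ge2$,*

$$
f(m)\le\tfrac58\,2^m,\qquad (m+1)B+f(m)\le2^mB. \tag{S1}
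$$

*Proof.* If the first claim fails, every partial sum of the integers $z_i-i$ is nonnegative. By convexity, $2^{-i}-2^{-z_i}\ge(\ln2)\,2^{-z_i}(z_i-i)$. The weights $2^{-z_i}$ are positive and nonincreasing, so summation by parts shows that the right-hand sides have a nonnegative sum. Hence $\sum_i2^{-z_i}\le\sum_{i=1}^q2^{-i}<1$, a contradiction.

For Eq. (S1), note that $f(m+1)=f(m)+m+1$. The first three values of $f$ are $0,2,5$, and $f(m+1)\le2f(m)$ for $m\ge3$. This proves the first inequality. The second is an equality at $m=1$. When $m$ increases by one, its left-hand side increases by $B+m+1\le(m+1)B$, so it at most doubles. ∎

**Proof of Propositions 2 and 3.** *Lower bound.* Let $\rho_1,\dots,\rho_t$ be a sufficient dataset of states of cost at most $\kappa$. One state generates a commutative algebra, so $t\ge2$. Take $a_j$ and $L_j$ from Lemma S5, and order the states so that $a_1\le\dots\le a_t$. For $0\le s\le t$, define

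$$
\ell_s=\sum_{j\le s}(a_j+\kappa),\qquad
\mathcal A_s=\mathcal P(L_1+\dots+L_s),\qquad
\mathcal R_s=\sum_{j>s}\operatorname{ran}\rho_j .
$$

Then $\dim\mathcal A_s\le2^{\ell_s}$. Since $\mathcal A_t$ contains all the states, sufficiency gives $2n\le\ell_t$.

Fix $s<t$. The nonzero subspace $\mathcal A_s\mathcal R_s$ is invariant under $\rho_j$ for $j\le s$, because these states lie in $\mathcal A_s$. It is invariant under the remaining states because it contains their ranges. By sufficiency it is the whole space. Counting dimensions gives

$$
\sum_{j>s}2^{\ell_s-a_j}\ge1. \tag{S2}
$$

Apply Lemma S6 to $z_i=a_{s+i}-\ell_s$, and put $x_s=\ell_s+\kappa$. We obtain an $m$ with $1\le m\le t-s$ and

$$
x_{s+m}=x_s+\sum_{i=1}^m(z_i+x_s)\le(m+1)x_s+f(m). \tag{S3}
$$

Start at $s=0$ and repeat the move $s\mapsto s+m$ until $s=t$. We claim that $x_s\le c_\kappa2^s$ at every positive index visited.

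For the first move, $x_0=\kappa$, so we need $(m+1)\kappa+f(m)\le c_\kappa2^m$.

- For $\kappa=0$, this is the first inequality in Eq. (S1).
- For $\kappa=1$, the left-hand side equals $f(m+1)\le\frac54 2^m$.
- For $\kappa\ge2$, it is the second inequality with $B=\kappa$.

For later moves, combine Eq. (S3) with the second inequality, taking $B=c_\kappa2^s$. This $B$ is at least $2$ unless $\kappa=0$ and $s=1$. In that case the first move gave $x_1\le f(1)=0$, so $x_{1+m}\le f(m)\le c_02^{1+m}$.

The claim follows. Hence $2n+\kappa\le x_t\le c_\kappa2^t$, which is the lower bound in Eq. (4).

*Upper bound.* Put $\lambda_t=c_\kappa2^t-\kappa$, so that $\lambda_{t+1}=2\lambda_t+\kappa$. Let $t_0=3$ if $\kappa=0$, and $t_0=2$ otherwise. Then $\lambda_{t_0}$ equals $5$, $4$ or $3\kappa$ in the three cases. By Lemmas S4 and S3, for every $t\ge t_0$ there are $t$ states of cost at most $\kappa$ that generate $\mathcal G_{\lambda_t}$.

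The right-hand side of Eq. (4) is the least $t\ge2$ with $2n\le\lambda_t$. Consider this $t$.

- If $t>t_0$, then $\lambda_{t-1}<2n\le\lambda_t$, and Lemma S3 gives $\mathcal G_{2n}$ with $t$ states.
- If $t=2$, Lemma S4(a)–(c) applies directly.
- The only remaining case is $\kappa=0$, $t=3$, $n=2$. It follows by applying Lemma S3 to $\mathcal G_2$.

For $\kappa=0$, the states used are tensor products of single-qubit stabilizer states, Bell pairs, and $(I+Z\otimes Z)/4$. The last is the image of $\tau\otimes|0\rangle\langle0|$ under a CNOT. Thus one CNOT layer suffices, which completes Proposition 2.

*$T$ gates only.* For $\kappa\le1$, the construction already uses only $T$ gates. For $\kappa\ge2$, replace Lemma S4(c) by Lemma S4(d). The same argument then applies with $\lambda_t'=3\kappa\,2^{t-2}-\kappa$ in place of $\lambda_t$. Since $\lambda'_{t+1}\ge\lambda_t$, one additional state is enough. ∎

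### 4. Models with large risk

**Lemma S7.** *Let $P\ne I$ be a Pauli string, and let $E$ be a projector that commutes with $P$ and has $\operatorname{Tr}E\le N/4$. Then $W=E+P(I-E)$ is unitary and $R_U(UW)\ge1/2$.*

*Proof.* The operator $W$ is Hermitian and $W^2=I$. Since $\operatorname{Tr}P=0$, we have $|\operatorname{Tr}W|=|\operatorname{Tr}(I-P)E|\le N/2$. Equation (1) gives $R_U(UW)\ge\frac23\cdot\frac34=\frac12$. ∎

**Proof of Proposition 4.** Suppose that every perfectly trained model has risk below $1/2$. Define $a_j$, $\ell_s$, $\mathcal A_s$ and $\mathcal R_s$ as above.

Consider any $s\le t$ with $\ell_s<2n$. Some Pauli string $P\ne I$ commutes with $\mathcal A_s$. Let $\mathcal A'$ be the $*$-algebra generated by $P$ and $\mathcal A_s$, and let $E$ project onto $\mathcal A'\mathcal R_s$. Then $E$ commutes with $\mathcal A'$.

The unitary $W=E+P(I-E)$ commutes with $\rho_j$ for $j\le s$, and it is the identity on the ranges of the other states. So $UW$ is perfectly trained, and Lemma S7 forces $\operatorname{Tr}E>N/4$. In particular $s<t$. Since $\dim\mathcal A'\le2^{\ell_s+1}$, we obtain

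$$
\sum_{j>s}2^{\ell_s+3-a_j}>1.
$$

Apply Lemma S6 to $z_i=a_{s+i}-\ell_s-3$. This gives Eq. (S3) with $y_s=\ell_s+\kappa+3$ in place of $x_s$. As $y_0=\kappa+3\ge2$, Eq. (S1) gives $y_s\le(\kappa+3)2^s$ at every index visited. The moves continue until $\ell_s\ge2n$ for some $s\le t$. Therefore

$$
2n+\kappa\le(\kappa+3)2^t\le c_\kappa2^{t+3},
$$

and $t\ge t_{\min}(n,\kappa)-3$. ∎

### 5. Limited connectivity

We use the following form of Haxell's theorem [16].

> Let the vertices of a finite graph be partitioned into classes $\mathsf C_j$. Suppose that no independent set contains one vertex from each class. Then there are a nonempty set $J$ of indices and a set of at most $2|J|-2$ vertices such that every vertex of $\bigcup_{j\in J}\mathsf C_j$ has a neighbor in that set.

If some class is empty, the conclusion holds trivially with $|J|=1$.

**Proof of Proposition 5.** *Upper bound.* Write $b=b(G)$. There is a set of at most $b$ centers such that every vertex is within distance $b-1$ of a center. By Ref. [1], the dataset (2) on the centers generates all operators on them, using at most $b+1$ states.

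Take a breadth-first forest rooted at the centers. For each level $0,\dots,b-2$ in turn, and each $i\le\Delta$, add one state. It has a Bell pair between each vertex of that level and its $i$th child, if there is one, and $\tau$ elsewhere. These pairs lie on disjoint edges. By Lemma S1 and pairs (a) and (c) of Lemma S2, each such state extends the generated algebra to all operators on the qubits reached so far. The total size is at most $b+1+\Delta(b-1)\le(\Delta+1)b$.

*Lower bound.* Let $\rho_j=C_j\omega_jC_j^\dagger$, for $1\le j\le t$, be a sufficient dataset. Let $F_j$ be the set of pure qubits of $\omega_j$. For $v\in F_j$, let $\pi_{j,v}$ be the projector onto the pure factor at $v$, conjugated by $C_j$. It has rank $N/2$ and acts only within distance $d$ of $v$. The state $\rho_j$ is proportional to the product of the commuting projectors $\pi_{j,v}$ over $v\in F_j$.

For an index set $K$, write $F_K=\bigcup_{j\in K}F_j$. We enlarge $K$ from the empty set while keeping the following property: $F_K$ is covered by at most $2|K|$ balls of radius $2d|K|$.

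Suppose that some index is not yet in $K$. For $j\notin K$, define

$$
\mathsf C_j=\{(j,v):v\in F_j,\ \operatorname{dist}(v,F_K)>2d\},
$$

where the distance to the empty set is infinite. Join $(j,v)$ and $(j',v')$ when $j\ne j'$ and $\operatorname{dist}(v,v')\le2d$.

If an independent set contained a vertex $(j,v_j)$ from every class, we could form

$$
Q=\prod_{j\notin K}(I-\pi_{j,v_j}).
$$

Its factors have disjoint supports, so $Q$ is a projector different from $0$ and $I$. It annihilates $\rho_j$ for $j\notin K$. It commutes with $\rho_j$ for $j\in K$, because they act on disjoint sets of qubits. This contradicts sufficiency.

Haxell's theorem therefore gives a nonempty set $J$ disjoint from $K$, and fewer than $2|J|$ new centers. Every vertex of $F_J$ is within distance $2d$ of $F_K$ or of a new center. So the property holds for $K\cup J$.

Eventually $K$ contains every index. Each qubit is then within distance $d$ of $F_K$, since otherwise all the states would act trivially on it. Hence $2t$ balls of radius $(2t+1)d$ cover $G$, and

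$$
b(G)\le(2t+1)d+2t\le5dt.
$$

*Grids.* A ball of radius less than $b$ has at most $(2b)^D$ sites, so $n\le b(2b)^D$. Conversely, the grid can be cut into $O(n^{1/(D+1)})$ boxes of side at most $\lceil n^{1/(D+1)}\rceil$, each of diameter $O(n^{1/(D+1)})$. Thus $b(G)=\Theta(n^{1/(D+1)})$. ∎

### 6. Imperfect training

**Lemma S8.** *Let $k\le n$ be a power of two. There is a dataset of $\log_2k+\lceil n/k\rceil+1$ stabilizer states for which training error at most $\varepsilon$ implies $R_U(V)\le n\,2^{8k}\varepsilon$.*

*Proof.* Take $|0\rangle$ and $|+\rangle$ on qubit 1, followed by $\log_2k$ Bell-pair states that double this qubit to a block of $k$ qubits. Divide the other qubits into $\lceil n/k\rceil-1$ blocks of size at most $k$. For each of these blocks, add a state that Bell-pairs it with qubits of the first block. All states are padded with $\tau$.

Let $W=U^\dagger V$, and use the normalized norm $\|M\|^2=\operatorname{Tr}(M^\dagger M)/N$. For a set $A$ of qubits, let $\mathbb E_A$ delete from a Pauli expansion all terms that act nontrivially on $A$. Put $e_A=\|W-\mathbb E_AW\|$.

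For a training state $\rho=\Pi/\operatorname{Tr}\Pi$, the training error gives $\operatorname{Tr}[(I-\Pi)W\rho W^\dagger]\le\varepsilon$. Since $W$ is unitary,

$$
\|\Pi W(I-\Pi)\|^2=\|(I-\Pi)W\Pi\|^2\le\varepsilon\operatorname{Tr}\Pi/N. \tag{S4}
$$

For the state $|0\rangle$, this bounds by $\varepsilon$ the squared norm of the part of $W$ with $X$ or $Y$ on qubit 1. The state $|+\rangle$ does the same for $Z$ or $Y$. Thus $e_{\{1\}}\le\sqrt{2\varepsilon}$.

Now let $\Pi$ be the projector of a training state that Bell-pairs a nonempty set $B$ with qubits of a disjoint set $A$. If $M$ acts trivially on $A$, expand it in Pauli strings on $B$. Orthonormality of the Bell basis gives

$$
\|M-\mathbb E_BM\|=2^{|B|}\,\|(I-\Pi)M\Pi\|.
$$

Apply this to $M=\mathbb E_AW$, and use Eq. (S4) with $\operatorname{Tr}\Pi/N=4^{-|B|}$. The triangle inequality gives

$$
e_{A\cup B}\le e_A+2^{|B|}e_A+\sqrt\varepsilon .
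$$

Hence $e_A\le4^{|A|}\sqrt\varepsilon$ implies $e_{A\cup B}\le4^{|A|+|B|}\sqrt\varepsilon$.

By induction, the first block $A$ has $e_A\le4^k\sqrt\varepsilon$. Every other block $B$ then has $e_B\le e_{A\cup B}\le4^{2k}\sqrt\varepsilon$. Each nonidentity Pauli string acts nontrivially on some block, so

$$
R_U(V)\le1-\frac{|\operatorname{Tr}W|^2}{N^2}\le\sum_{\text{blocks }B}e_B^2\le n\,2^{8k}\varepsilon. \qquad ∎
$$

**Lemma S9.** *For $0<\varepsilon\le1$, every $\varepsilon$-sufficient dataset of $t$ stabilizer states satisfies $t\log_2(512\,t/\varepsilon^4)\ge2n$.*

*Proof.* Put $\eta=\varepsilon^2/16$ and $w=\log_2(2t/\eta^2)=\log_2(512\,t/\varepsilon^4)$. Suppose that $tw<2n$. Write the code projector of $\rho_j$ as

$$
\Pi_j=2^{-\dim S_j}\sum_{v\in S_j}\pm P_v .
$$

Start with $K=\emptyset$ and $L=\{0\}$. While some $j\notin K$ has $\dim(L+S_j)-\dim L\le w$, add $j$ to $K$ and replace $L$ by $L+S_j$. At the end, $\dim L\le tw<2n$. So some Pauli string $P\ne I$ commutes with $\mathcal P(L)$. For every state $\sigma\in\mathcal P(L)$ and every $j\notin K$,

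$$
\operatorname{Tr}\sigma\Pi_j\le2^{\dim(S_j\cap L)-\dim S_j}<2^{-w}.
$$

Let $H=\sum_{j\notin K}(\Pi_j+P\Pi_jP)$, and let $E$ be its spectral projector for the eigenvalues that are at least $\eta$. Then $E$ commutes with $P$. Since $E\le H/\eta$ and $P\sigma P=\sigma$,

$$
\operatorname{Tr}\sigma E\le2t\,2^{-w}/\eta=\eta\qquad\text{for every state }\sigma\in\mathcal P(L). \tag{S5}
$$

For $j\notin K$ we have $\Pi_j\le H$, and therefore

$$
\operatorname{Tr}\rho_j(I-E)\le\|\Pi_j(I-E)\Pi_j\|_\infty=\|(I-E)\Pi_j(I-E)\|_\infty\le\eta. \tag{S6}
$$

Set $W=E+P(I-E)$. If a unitary $W_0$ commutes with a state $\rho$, Hölder's inequality for Schatten norms gives

$$
\|W\rho W^\dagger-\rho\|_1\le2\|(W-W_0)\sqrt\rho\|_2 .
$$

For $j\in K$, take $W_0=P$, and use $W-P=(I-P)E$ with Eq. (S5). For $j\notin K$, take $W_0=I$, and use $W-I=(P-I)(I-E)$ with Eq. (S6). In both cases the training error of $UW$ is at most $4\sqrt\eta=\varepsilon$.

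Finally, Eq. (S5) with $\sigma=I/N$ gives $\operatorname{Tr}E\le\eta N\le N/4$. By Lemma S7, the risk of $UW$ is at least $1/2$, a contradiction. ∎

**Proof of Proposition 6.** For the upper bound, let $k$ be the largest power of two with $k\le n$ and $2^{8k}\le8/\sqrt\varepsilon$. It exists because $\sqrt\varepsilon\le1/32$, and it satisfies

$$
k\ge\tfrac12\min\bigl\{n,\ \tfrac1{16}\log_2(1/\varepsilon)\bigr\}.
$$

Lemma S8 gives a dataset of size $O(\log n+n/\log(1/\varepsilon))$ with risk at most $8n\sqrt\varepsilon\le1/4$.

Conversely, let an $\varepsilon$-sufficient stabilizer dataset have size $t$. Then $t\ge1$, and Propositions 2 and 4 give $t\ge\log_2(16n/5)-3$. Thus $t=\Omega(\log n)$. If $t\le n$, then $512\,t\le1/\varepsilon$, and Lemma S9 gives

$$
t\ge\frac{2n}{5\log_2(1/\varepsilon)} .
$$

This inequality also holds when $t>n$. The two lower bounds together prove the claim. ∎
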